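# Data-Adaptive Private Stream Release: Tight Deviation Bounds and Competing with Countably Many Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streams of counts often contain long stable stretches, which a differentially private algorithm can exploit. The error theorem for PeGaSus (Chen et al., CCS 2017) shows that smoothing a given group of $n$ counts beats the Laplace Mechanism in squared error if the group's deviation is at most about $\sqrt n/(\epsilon\log n)$.

We give a constant-memory algorithm whose total error is bounded in terms of the best partition in hindsight. For groups longer than an absolute constant, it raises the admissible deviation to a constant times $n/\epsilon$. A matching lower bound holds for $\epsilon\le1$, even offline.

We then go beyond stable streams. For bounded counts and any countable family of $(\epsilon/5)$-private online algorithms with weights $w_i$, we show that one $\epsilon$-private online algorithm competes with the whole family. On every stream and up to every time $T$, its expected absolute error is at most $O(\log T)$ times the sum of the $i$-th algorithm's error and $(1+\ln(1/w_i))/\epsilon$. This second algorithm is not computationally efficient.

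## 1 INTRODUCTION

A building's network may report every few minutes how many devices are attached to an access point. These reports are useful when published at once, but they describe the movements of people. The Laplace Mechanism [7] protects them at an expected squared error of $2/\epsilon^2$ per count, however predictable the counts are.

Chen, Machanavajjhala, Hay and Miklau [6] designed PeGaSus to do better on stable streams. It groups similar consecutive counts and smooths noisy counts within each group. Their accuracy theorem [6, Theorem 3.6] concerns a group of $n$ counts perturbed with budget $\epsilon_p$. The running average has no larger expected squared error than the noisy counts if the group's total absolute deviation from its mean is at most

$$\frac{\sqrt{2(n-\ln n-1)}}{(1+\ln(n-1))\,\epsilon_p}.$$

This theorem has three limitations. It takes the group as given, so it does not bound the error of the whole algorithm. The deviation it allows per count tends to zero as $n$ grows. Finally, it covers only one kind of structure, and Chen et al. ask how to tune parameters from the data and recognize other patterns.

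We address all three, for event-level privacy and streams fixed in advance. Our contributions are as follows.

- **An end-to-end bound.** For every $p\ge1$, a constant-memory algorithm has expected $p$-th power error $O_p\big(\sum_G\lambda_G^{p-1}(dev(G)+\lambda_G)\big)$, where $\lambda_G=\ln(e|G|)/\epsilon$. This holds for all partitions of the stream into intervals $G$ at once (Theorem 3.3).
- **The right threshold.** On long enough groups, this algorithm beats the Laplace Mechanism up to a deviation proportional to $n/\epsilon$ (Corollary 3.4). For $\epsilon\le1$ and $n\ge6$, it is minimax optimal up to constants at every deviation between $2\ln n/\epsilon$ and $n/\epsilon$ (Theorem 4.2).
- **Arbitrary patterns.** For bounded counts and any $N$ public reference streams, absolute error $O(\log T\,(L^*+\ln N/\epsilon))$ is achievable, where $L^*$ is the distance to the nearest reference (Theorem 5.1). The small-loss bounds available from purely private prediction with experts contain a term $\log^2N/\epsilon$ [2, 14].
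- **Arbitrary competitors.** For bounded counts, one algorithm matches the absolute error of every member of a countable family of $(\epsilon/5)$-private online algorithms, up to an additive cost for naming the member and a factor $O(\log T)$ (Theorem 6.1).

The last two results are existence theorems and do not give efficient algorithms.

Section 2 fixes the model. Section 3 presents the efficient algorithm, and Section 4 proves lower bounds. Sections 5 and 6 treat general references and competitors. Section 7 discusses earlier work, and Section 8 concludes.

## 2 PRELIMINARIES

### 2.1 Streams and error

A stream is a sequence $c=c_1,c_2,\dots$ of nonnegative integers. An *online* algorithm outputs an estimate $\hat c_t$ after reading $c_t$ and before reading $c_{t+1}$.

Let $[T]=\{1,\dots,T\}$. For a set $G$ of times, $c_G$ is the restriction of $c$ to $G$, and $\|c\|_G=\sum_{t\in G}|c_t|$. We drop the subscript when the set is clear. The absolute error of an algorithm $M$ is

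$$err_M(c,T)=\mathbb E\|\hat c-c\|_{[T]}.$$

As in [6, 15], the *deviation* of $G$ is $dev(G)=\sum_{t\in G}|c_t-\bar c_G|$, where $\bar c_G$ is the mean on $G$. By the triangle inequality,

$$dev(G)\le2\sum_{t\in G}|c_t-\alpha|\quad\text{for every real }\alpha.\tag{1}$$

We write $\lesssim$ for an inequality up to a constant that depends only on the error exponent $p$.

### 2.2 Privacy for streams

**Definition 2.1** (Event-level privacy [7, 8]). An algorithm $M$ is *$\epsilon$-private* if, for all prefixes $c,c'$ of equal length with $\|c-c'\|=1$ and all events $O$,

$$\Pr[M(c)\in O]\le e^{\epsilon}\Pr[M(c')\in O].$$

Iterating gives the factor $e^{\epsilon\|c-c'\|}$ for arbitrary $c,c'$. We write $Lap(b)$ for the distribution with density $e^{-|z|/b}/(2b)$.

## 3 AVERAGE-MONITOR-RESTART STREAM RELEASE

A sharper analysis of the running average cannot reach our threshold. A single spike of height $\gamma$ at the end of a group has deviation below $2\gamma$ and causes squared bias $\gamma^2(1-1/n)^2$. On that group, the running average loses to the Laplace Mechanism once $\gamma\gg\sqrt n/\epsilon$. We therefore monitor the error of the estimate itself, and test each estimate before releasing it.

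### 3.1 Design of the algorithm

Algorithm 1 divides time into *runs*. Let $a_1,a_2,\dots$ be the counts from the start of the current run, and let $B_j=\{2^j,\dots,2^{j+1}-1\}$. The noisy mean of block $B_j$ is the estimate throughout $B_{j+1}$. A sparse vector test [10] with a slowly growing threshold decides when to restart.

**Algorithm 1** Average-Monitor-Restart (one run)

Set $b=4/\epsilon$. All variables $\rho,Z_j,\nu_n$ are fresh draws from $Lap(b)$.

1. Draw $\rho$. Set $S_1=0$ and $v_0=a_1+Z_0$. Release $v_0$.
2. For $n=2,3,\dots$, with $j=\lfloor\log_2n\rfloor$:
   - Set $S_n=S_{n-1}+|a_n-v_{j-1}|$.
   - If $S_n+\nu_n\ge b(7\ln n+14)+\rho$, the run *fires at $n$*. End it and start a new run whose first count is $a_n$.
   - Otherwise release $v_{j-1}$. If also $n=2^{j+1}-1$, set $v_j=2^{-j}\big(Z_j+\sum_{m\in B_j}a_m\big)$.

The algorithm stores a constant number of values and does constant work per count.

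**Theorem 3.1.** *Algorithm 1 is $\epsilon$-private.*

*Proof.* The output up to any time is determined by the transcript of run boundaries and values $v_j$. The likelihood of a transcript is a product. It has one Laplace density for each completed block and, for each run, the probability over $(\rho,\nu)$ that the tests give the recorded answers.

Fix a transcript and change $c_t$ by one. At most one block sum changes, which costs a factor $e^{1/b}$. With the $v_j$ fixed, $c_t$ enters only the tests of the run containing time $t-1$, and it changes each $S_n$ by at most one. Adding $1$ to that run's $\rho$, and $2$ to the $\nu_n$ of its firing test if there is one, preserves all answers. This shift costs $e^{3/b}$. The total is $e^{4/b}=e^\epsilon$. □

### 3.2 Error analysis

In the next lemma and in the proof of Theorem 3.3, we measure counts in units of $b$, so all noise is $Lap(1)$. Imagine that each run draws all of its noise in advance.

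**Lemma 3.2.** *There is a function $W\ge0$ of a run's noise, with $\mathbb EW\le7$ and all moments finite, such that:*

1. *If the run releases $N$ estimates, their total absolute error is at most $9\ln N+14+W$.*
2. *If the run fires at $n$, then $\ln n+14\le3\sum_{m\le n}|a_m-\alpha|+W$ for every real $\alpha$.*

*Proof.* Define

$$V=\sup_{n\ge2}\,(|\nu_n|-2\ln n)_+,\qquad V'=\sup_{k\ge0}\sum_{j<k}(|Z_j|-2\ln2).$$

A union bound gives $\Pr[V>u]\le\sum_{n\ge2}n^{-2}e^{-u}\le e^{-u}$. Since $\mathbb Ee^{|Z_j|/2}=2$, the products $\prod_{j<k}(e^{|Z_j|/2}/2)$ form a martingale of mean one. The maximal inequality gives $\Pr[V'>u]\le e^{-u/2}$. Hence $W=|\rho|+|Z_0|+V+2V'$ has mean at most $7$ and finite moments.

For the first claim, the error equals $|Z_0|+S_N$. If $N\ge2$, the run did not fire at $N$, so

$$S_N<7\ln N+14+\rho-\nu_N\le9\ln N+14+|\rho|+V.$$

For the second claim, put $D=\sum_{m\le n}|a_m-\alpha|$ and $k=\lfloor\log_2n\rfloor$. Each $v_j$ with $j<k$ appears in at most $2^{j+1}$ terms of $S_n$, and

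$$|v_j-\alpha|\le2^{-j}\Big(|Z_j|+\sum_{m\in B_j}|a_m-\alpha|\Big).$$

Thus $S_n\le3D+2\sum_{j<k}|Z_j|\le3D+4\ln n+2V'$. Firing then implies

$$7\ln n+14\le S_n+\nu_n-\rho\le3D+6\ln n+W.\qquad\square$$

**Theorem 3.3.** *Let $\epsilon>0$ and $p\ge1$. For every stream, every $T$, and every partition $\mathcal P$ of $[T]$ into intervals, Algorithm 1 satisfies*

$$\mathbb E\sum_{t\le T}|\hat c_t-c_t|^p\lesssim\sum_{G\in\mathcal P}\lambda_G^{\,p-1}\big(dev(G)+\lambda_G\big),\qquad\lambda_G=\frac{\ln(e|G|)}\epsilon.$$

*Proof.* Stop the algorithm at $T$, and put $\ell_G=\ln(e|G|)$. Fix $G\in\mathcal P$ and let $\mathcal R$ be the set of runs starting in $G$. Whether the $r$-th run belongs to $\mathcal R$ depends only on the noise of earlier runs. Hence, for every $q\ge1$,

$$\mathbb E\sum_{r\in\mathcal R}W_r^q=\mathbb E|\mathcal R|\cdot\mathbb EW^q.\tag{2}$$

Call the last run of $\mathcal R$ *outer* and the others *inner*. An inner run $r$ fires inside $G$, at some position $n_r\le|G|$. Each count of $G$ is read by at most two inner runs. Summing the second claim of Lemma 3.2 with $\alpha=\bar c_G$ gives

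$$\sum_{r\text{ inner}}\ln n_r+14(|\mathcal R|-1)\le6\,dev(G)+\sum_{r\in\mathcal R}W_r.$$

Taking expectations and using (2), we obtain

$$\mathbb E\sum_{r\text{ inner}}\ln n_r+7\,\mathbb E|\mathcal R|\le6\,dev(G)+14.\tag{3}$$

By the first claim, a run with $N_r$ estimates contributes at most

$$(9\ln N_r+14+W_r)^p\lesssim\ln^pN_r+1+W_r^p.$$

By (2) and (3), the terms $1+W_r^p$ over $\mathcal R$ have expected sum $\lesssim dev(G)+1$. For an inner run, $\ln^pN_r\le\ell_G^{p-1}\ln n_r$. By (3), these terms have expected sum $\lesssim\ell_G^{p-1}(dev(G)+1)$.

It remains to bound $\ln^pN_r$ for outer runs. If such a run meets the groups $G_1,\dots,G_m$, then $N_r\le m\max_i|G_i|$. Therefore

$$\ln^pN_r\lesssim m+\max_i\ell_{G_i}^p\lesssim\sum_i\ell_{G_i}^p.$$

Each group meets at most two outer runs: one starting in it and one starting earlier. The total error is therefore $\lesssim\sum_G\ell_G^{p-1}(dev(G)+\ell_G)$. Restoring the unit $b=4/\epsilon$ proves the theorem. □

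**Corollary 3.4.** *There are absolute constants $n_0$ and $\delta_0>0$ with the following property. If $[T]$ has a partition into intervals with $|G|\ge n_0$ and $dev(G)\le\delta_0|G|/\epsilon$, then Algorithm 1 has expected squared error below $2T/\epsilon^2$, the error of the Laplace Mechanism.*

*Proof.* Cut each $G$ into at most $2|G|/n_0$ intervals of length at most $n_0$. By (1), their deviations sum to at most $2\,dev(G)$. Theorem 3.3 with $p=2$ bounds the error by a constant times

$$\frac T{\epsilon^2}\Big(\delta_0\ln(en_0)+\frac{\ln^2(en_0)}{n_0}\Big).$$

Choose $n_0$ large and then $\delta_0$ small. □

## 4 LOWER BOUNDS

The hard streams consist of isolated spikes. The proof is a standard packing argument [13].

**Lemma 4.1.** *Let $\epsilon\le1$, $L\ge6$ and $\gamma=\lfloor\ln(L/2)/\epsilon\rfloor$, so that $\ln L/(4\epsilon)\le\gamma\le\ln L/\epsilon$. In each of $m$ disjoint blocks of length $L$, place the count $\gamma$ at an independent uniform position. Let all other counts be zero. On this random stream, every $\epsilon$-private algorithm, even offline, has expected $p$-th power error at least $\frac m2(\gamma/2)^p$.*

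*Proof.* Consider one block and fix the others. Let $O_i$ be the event that $i$ is the only position of the block whose estimate is at least $\gamma/2$. These events are disjoint. Comparing with the stream that is zero on the block gives

$$\frac1L\sum_i\Pr[O_i\mid\text{spike at }i]\le\frac{e^{\epsilon\gamma}}L\le\frac12.$$

If the spike is at $i$ and $O_i$ fails, some estimate in the block is wrong by at least $\gamma/2$. Sum over the blocks. □

These streams have $O(m)$ constant pieces, so the term $\lambda_G^p$ in Theorem 3.3 is needed even when all deviations vanish. The dependence on deviation is also tight.

**Theorem 4.2.** *Let $p\ge1$, $\epsilon\le1$, $n\ge6$ and $2\ln n\le\epsilon D\le n$. Over streams of length $n$ with $dev([n])\le D$, the minimax expected $p$-th power error of $\epsilon$-private algorithms, online or offline, is*

$$\Theta_p\left(D\Big(\frac1\epsilon\ln\frac{en}{\epsilon D}\Big)^{p-1}\right).$$

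*Algorithm 1 attains this without knowing $n$, $D$ or $p$.*

*Proof.* Put $u=n/(\epsilon D)\ge1$, and let $L$ be the least integer with $L\ge6$ and $L/\ln L\ge2u$. The hypotheses give $L\le n$, and minimality gives $L/\ln L\le4u$. Hence $\ln L=\Theta(\ln(eu))$.

For the upper bound, cut $[n]$ into at most $2n/L$ intervals of length at most $L$. By (1), their deviations sum to at most $2D$. Their values $\lambda_G$ sum to $O(n\ln L/(L\epsilon))=O(D)$. Now apply Theorem 3.3.

For the lower bound, use Lemma 4.1 with $m=\lfloor n/L\rfloor$. By (1), the deviation is at most $2m\gamma\le2n\ln L/(L\epsilon)\le D$. Also $m\gamma\ge n\ln L/(8L\epsilon)\ge D/32$. The error is therefore at least a constant times $D\gamma^{p-1}$. □

In particular, at $D=n/\epsilon$ no algorithm improves on the worst-case squared error of the Laplace Mechanism by more than a constant factor.

## 5 SUPPORT FOR OTHER PATTERNS

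We now replace piecewise constant streams by arbitrary patterns, such as trends or weekly cycles. From here on, counts lie in $X=\{0,\dots,U\}$ for a public bound $U$. None of the constants depend on $U$.

For use in Section 6, patterns may depend on a public stream $s$ over $X$, whose entry $s_t$ arrives at time $t$. A *reference* is a map $e$ from public streams to streams over $X$ such that $e(s)_t$ depends only on $s_{[t]}$. A fixed stream is a special case.

**Theorem 5.1.** *Let $e_1,e_2,\dots$ be references with positive weights satisfying $\sum_kw_k\le1$. There is an online algorithm, $\epsilon$-private in $c$ for each $s$, such that for all $s,c,k,T$,*

$$\mathbb E\|\hat c-c\|_{[T]}\le C\log(2T)\Big(\|c-e_k(s)\|_{[T]}+\frac{\ln(1/w_k)}\epsilon\Big),$$

*where $C$ is an absolute constant.*

Offline, the exponential mechanism [18] gives this bound without the factor $\log(2T)$. Online, the choice of reference may have to be revised many times, and selecting afresh from the whole past spends budget at each revision. Our algorithm uses each count in at most two releases.

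We first work on a window of $2^J$ steps, with $J\ge1$. We assume that $s$, $c$ and an index $K$ are drawn from a known, finitely supported joint distribution $\mu$, and write $x=e_K(s)$. Section 5.3 removes this assumption.

### 5.1 Design of a release

Let $\beta=\epsilon/4$. For a set $G$ of times, a distribution $q$ on $X^G$ and $z\in X^G$, define

$$F_q(z)=-\ln\sum_yq(y)e^{-\beta\|y-z\|},\qquad P_{q,z}(y)=q(y)\,e^{F_q(z)-\beta\|y-z\|}.$$

The function $F_q$ is nonnegative and $\beta$-Lipschitz, so sampling from $P_{q,c_G}$ is $2\beta$-private. Expanding $\mathrm{KL}(P\|P_{q,z})\ge0$ gives the Gibbs variational principle

$$F_q(z)=\min_P\big\{\mathrm{KL}(P\|q)+\beta\,\mathbb E_{y\sim P}\|y-z\|\big\},\tag{4}$$

with minimizer $P_{q,z}$.

The algorithm keeps a *history* $h$ that includes the public symbols seen so far. If $G$ consists of times already seen, then given $h$ the vector $x_G$ is a function of $K$. Define

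$$R_h(G)=\min_q\mathbb E[F_q(x_G)\mid h]=\min_Y\big\{I(K;Y\mid h)+\beta\,\mathbb E[\|Y-x_G\|\mid h]\big\},\tag{5}$$

and $R_h(\emptyset)=0$. Here $I$ is mutual information, and $Y$ ranges over $X^G$-valued variables jointly distributed with $K$ given $h$. The two expressions agree by (4) and the identity $I(K;Y)=\min_q\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid K)\,\|\,q)$.

A *release of $G$* is a sample $Y\sim P_{q,c_G}$, where $q$ is a fixed minimizer in (5). If $h$ has probability zero, we take $q$ uniform. For this $Y$, put

$$g_h(G)=I(K;Y\mid h),\qquad d_h(G)=\beta\,\mathbb E[\|c-x\|_G\mid h].$$

**Lemma 5.2.** *For every history $h$ of positive probability:*

1. *$0\le R_h(G)\le\sum_{t\in G}R_h(\{t\})$, and $R_h(G)$ is at most the entropy $H(K\mid h)$.*
2. *If a new item $Z$ is appended to $h$, then $R_h(G)-I(K;Z\mid h)\le\mathbb E[R_{hZ}(G)\mid h]\le R_h(G)$.*
3. *A release $Y$ of $G$ satisfies $g_h(G)+\beta\,\mathbb E[\|Y-c_G\|\mid h]\le R_h(G)+d_h(G)$.*
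4. *If $G$ is the disjoint union of $G_1$ and $G_2$, then $R_h(G_1)+R_h(G_2)\le R_h(G)+g_h(G)+2d_h(G)$.*

*Proof.* For part 1, use a product $q$ in the first expression of (5), and $Y=x_G$ in the second.

For the upper bound in part 2, keep the same $q$ after seeing $Z$. For the lower bound, choose an optimal $Y$ for each value of $Z$, and use $I(K;Y\mid h)\le I(K;Z\mid h)+I(K;Y\mid h,Z)$.

For part 3, given $h$, the release depends on $K$ only through $c_G$. Thus $g_h(G)\le\mathbb E[\mathrm{KL}(P_{q,c_G}\|q)\mid h]$. By (4), the left side of part 3 is at most $\mathbb E[F_q(c_G)\mid h]$. Since $F_q$ is $\beta$-Lipschitz, this is at most $R_h(G)+d_h(G)$.

For part 4, use the two restrictions of the release $Y$ in (5):

$$\begin{aligned}R_h(G_1)+R_h(G_2)&\le2g_h(G)+\beta\,\mathbb E[\|Y-x_G\|\mid h]\\&\le2g_h(G)+\beta\,\mathbb E[\|Y-c_G\|\mid h]+d_h(G).\end{aligned}$$

Then apply part 3. □

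Part 4 drives the analysis. If merging two groups lowers their total value of $R$ by much more than $2d_h(G)$, then releasing the merged group reveals a comparable amount about $K$. The total that can be revealed is only $H(K)$.

### 5.2 Design of the grouping

**Algorithm 2** Random dyadic grouping (one window, known $\mu$)

Start with an empty stack. Let $h$ hold the public symbols that precede the window. For window times $t=1,\dots,2^J$:

1. Append $s_t$ to $h$.
2. Output a release of $\{t\}$ as $\hat c_t$, without appending it to $h$. Push $\{t\}$.
3. For each $j\ge1$ such that $2^j$ divides $t$, in increasing order:
   - Pop two sets and merge them into their union $G$.
   - Toss a fresh coin with heads probability $1/(2J)$, and append it to $h$.
   - On tails, push $G$. On heads, append a release of $G$ to $h$, discard $G$, and push $\emptyset$.

**Lemma 5.3.** *Algorithm 2 is $\epsilon$-private in $c$ for every $s$. Under $\mu$,*

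$$\mathbb E\|\hat c-c\|\le(4J+1)\,\mathbb E\|c-x\|+(24J+8)\,H(K)/\epsilon.$$

*Proof.* Fix $s$ and the coins. The coins determine all the sets. The probability of any sequence of releases is a product of factors $P_{q,c_G}(y)$, where each $q$ is determined by the preceding history. Each time lies in at most two released sets, so the privacy loss is at most $4\beta=\epsilon$.

For the error, let $r_t=\mathbb ER_h(\{t\})$ at the moment $\{t\}$ is pushed. Put

$$r=\sum_tr_t,\qquad\Delta=\beta\,\mathbb E\|c-x\|,\qquad H=H(K).$$

Part 3 of Lemma 5.2 gives $\beta\,\mathbb E\|\hat c-c\|\le r+\Delta$, so it suffices to bound $r$. By the chain rule,

$$\mathbb E\sum_{\text{appended }Z}I(K;Z\mid h)\le H,\tag{6}$$

where $h$ is the history just before $Z$. Coins contribute nothing to this sum and do not change the conditional law of $(s,c,K)$.

Consider the potential $\Phi=\sum_{G\text{ on the stack}}R_h(G)$. It starts at zero, and the pushes in step 2 add $r$ in expectation. At the end the stack holds one set, so $\mathbb E\Phi\le H$ by part 1. The potential can decrease in three ways.

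*Appending an item.* The stack behaves like a binary counter, and holds at most $J$ sets whenever an item is appended. By part 2 and (6), the expected total decrease on these sets is at most $JH$.

*Merging.* By part 4, a merge costs at most $g_h(G)+2d_h(G)$. The release of $G$ is then appended with probability $1/(2J)$, independently of the past. So (6) gives

$$\mathbb E\sum_{\text{merges}}g_h(G)\le2JH.$$

The set merged at $(t,j)$ lies in the fixed interval $(t-2^j,t]$, and every time lies in exactly $J$ such intervals. Hence $\mathbb E\sum_{\text{merges}}d_h(G)\le J\Delta$. Merges therefore cost at most $2JH+2J\Delta$ in expectation.

*Discarding.* By part 1 and the upper bound in part 2, the set merged at $(t,j)$ satisfies

$$\mathbb ER_h(G)\le\sum_{t'\in(t-2^j,t]}\mathbb ER_h(\{t'\})\le\sum_{t'\in(t-2^j,t]}r_{t'}.$$

These bounds sum to $Jr$. Each merged set is discarded with probability $1/(2J)$, so the expected loss is at most $r/2$.

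Altogether,

$$r\le H+JH+(2JH+2J\Delta)+r/2.$$

Thus $r\le(6J+2)H+4J\Delta$. Add $\Delta$ and divide by $\beta$. □

### 5.3 Removing the distribution and the horizon

*Proof of Theorem 5.1.* Fix a window of length $2^J$. Since $X$ is finite, the references have finitely many distinct restrictions to the window. Keep one index of largest weight for each restriction.

Describe an algorithm on the window by its output probabilities $A(y\mid s,c)$. Privacy is a finite set of linear inequalities in these probabilities. Being online is a finite set of linear equations, which say that the law of each output prefix depends only on the inputs up to that time. Any solution can be run online by sampling successive conditional distributions. So the private online algorithms form a compact polytope.

Consider the payoff

$$\mathbb E_A\|\hat c-c\|-(4J+1)\|c-e_k(s)\|-(24J+8)\frac{\ln(1/w_k)}\epsilon,$$

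which is affine in $A$. For every distribution $\mu$ on triples $(s,c,k)$, we have $H(K)\le\mathbb E\ln(1/w_K)$. Lemma 5.3 therefore supplies an algorithm whose mean payoff is at most zero. By the minimax theorem, a single algorithm has payoff at most zero on every triple.

The same bound holds on every prefix of the window. Indeed, replacing the later counts by the entries of $e_k(s)$ adds no distance and does not change the law of the earlier outputs.

Finally, run these algorithms independently on consecutive windows with $J=1,2,4,8,\dots$. The windows use disjoint counts, so the result is $\epsilon$-private. The values of $J$ over the windows meeting $[T]$ sum to $O(\log(2T))$. Summing the error bounds completes the proof. □

## 6 COMPETING WITH OTHER PRIVATE ALGORITHMS

A reference sees only public data, whereas an algorithm such as PeGaSus keeps hidden state computed from the true counts. We now show that references can nevertheless stand in for any private online algorithm.

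**Theorem 6.1.** *Let $M_1,M_2,\dots$ be $(\epsilon/5)$-private online algorithms for streams over $X$, with positive weights satisfying $\sum_iw_i=1$. There is an $\epsilon$-private online algorithm $A$ such that, for all $c,i,T$,*

$$err_A(c,T)\le C'\log(2T)\Big(err_{M_i}(c,T)+\frac{1+\ln(1/w_i)}\epsilon\Big),$$

*where $C'$ is an absolute constant. If $\epsilon U\le1$, the same holds for $\epsilon$-private $M_i$.*

For example, the family can contain PeGaSus at budget $\epsilon/5$ with every rational threshold, every rational division of that budget, and each of its smoothers. It can even contain every $(\epsilon/5)$-private online algorithm that has a finite program.

The dependence on the weights is necessary in general. For $\epsilon\le1$ and $U\ge\gamma$, take the $N=L^m$ algorithms that each output one fixed stream from Lemma 4.1. Each has zero error on its own stream, but every $\epsilon$-private algorithm has error at least $\ln N/(16\epsilon)$ on one of these streams. So Theorems 5.1 and 6.1 are optimal in the worst case up to the factor $O(\log T)$.

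### 6.1 Design of the public stream

In the general case, put $\eta=\epsilon/5$. Let $s_t$ be $c_t+\xi_t$ clipped to $X$, where the $\xi_t$ are independent integers with $\Pr[\xi_t=j]\propto e^{-4\eta|j|}$. This geometric mechanism [12] is $4\eta$-private. In the case $\epsilon U\le1$, put $\eta=\epsilon$ and $s_t=0$, which uses no budget.

In both cases, for every $d\in X$,

$$\mathbb E\,e^{2\eta\min(d,|s_t-c_t|)}\le1+8(1-e^{-2\eta d}).\tag{7}$$

In the first case, $\Pr[|s_t-c_t|\ge j]\le2e^{-4\eta j}$, so the left side is at most

$$1+2(1-e^{-2\eta})\sum_{j=1}^de^{-2\eta j}\le1+2(1-e^{-2\eta d}).$$

In the second case, it is at most $e^{2\eta d}\le1+e^2(1-e^{-2\eta d})$.

### 6.2 Design of the simulator

The simulator feeds the competitor its own past outputs in place of the true past counts. If the competitor is accurate, this changes its input little, and privacy then limits the change in its behavior.

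**Lemma 6.2.** *Let $M$ be an $\eta$-private online algorithm with outputs in $X$. There is a randomized online algorithm $\sigma$, reading only $s$, such that for all $c$ and $T$, the laws of the first $T$ outputs satisfy*

$$\mathbb E_s\,\mathrm{KL}\big(M(c)\,\|\,\sigma(s)\big)\le34\,\eta\,err_M(c,T).$$

*Proof.* Write $M(y\mid c)$ for the probability of output prefix $y$ on an input prefix $c$ of the same length. By privacy, the set of possible output prefixes does not depend on the input. We consider only such prefixes. Given $y_{<t}$, define

$$\kappa_t(v\mid a)=\frac{M(y_{<t}v\mid y_{<t}a)}{M(y_{<t}\mid y_{<t})},\qquad Q_t(v)=\kappa_t(v\mid v).$$

Since $M$ is online, $\kappa_t(\cdot\mid a)$ is a probability distribution. The product $\prod_tQ_t(y_t)$ telescopes to $M(y\mid y)$. Privacy gives

$$Q_t(v)\le e^{\eta|v-c_t|}\kappa_t(v\mid c_t),\qquad M(y\mid c)\le e^{\eta\|y-c\|}\prod_tQ_t(y_t).\tag{8}$$

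Having output $y_{<t}$, the simulator outputs $v$ with probability

$$\sigma_t(v)\propto Q_t(v)\,e^{-\eta|v-s_t|}.$$

Put $d_v=|v-c_t|$ and $z_t=\sum_v\kappa_t(v\mid c_t)e^{-2\eta d_v}\in(0,1]$. The triangle inequality gives

$$d_v+|c_t-s_t|-|v-s_t|\le2\min(d_v,|s_t-c_t|).$$

Together with the first inequality in (8), this yields

$$\begin{aligned}\frac{Q_t(y_t)}{\sigma_t(y_t)}&=\sum_vQ_t(v)\,e^{\eta(|y_t-s_t|-|v-s_t|)}\\&\le e^{\eta|y_t-c_t|}\sum_v\kappa_t(v\mid c_t)\,e^{2\eta\min(d_v,|s_t-c_t|)}.\end{aligned}$$

Fix $y$ and average over $s_t$. By (7), the last sum has mean at most $1+8(1-z_t)\le z_t^{-8}$. Jensen's inequality and the second inequality in (8) now give

$$\mathbb E_s\ln\frac{M(y\mid c)}{\prod_t\sigma_t(y_t)}\le2\eta\|y-c\|+8\sum_t\ln\frac1{z_t}.\tag{9}$$

To bound the remaining sum, observe that

$$\widetilde M(y)=\prod_t\frac{\kappa_t(y_t\mid c_t)\,e^{-2\eta|y_t-c_t|}}{z_t}$$

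is a probability distribution, since each factor is a conditional distribution of $y_t$ given $y_{<t}$. By (8), $M(y\mid c)\le e^{4\eta\|y-c\|}\widetilde M(y)\prod_tz_t$. Taking logarithms and averaging over $y\sim M(c)$,

$$\mathbb E\sum_t\ln\frac1{z_t}\le4\eta\,err_M(c,T)-\mathrm{KL}(M(c)\|\widetilde M)\le4\eta\,err_M(c,T).$$

Averaging (9) over $y\sim M(c)$ finishes the proof. □

### 6.3 Error analysis

*Proof of Theorem 6.1.* We may assume that each $M_i$ has outputs in $X$. Clipping to $[0,U]$ and unbiased rounding to adjacent integers preserve privacy, and they do not increase the expected distance to an integer count.

Let $\sigma_i$ be the simulator of $M_i$. Drawing $i$ with probability $w_i$ and then fixing all the coins of $\sigma_i$ produces a random reference. Draw references $e_1,e_2,\dots$ in this way, independently of each other and of the data. Give $e_k$ the weight $1/(k(k+1))$.

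Algorithm $A$ generates $s$ as in Section 6.1 and runs the algorithm of Theorem 5.1 for these references with budget $\eta$. On each window, that algorithm depends only on the indices at which finitely many restrictions first occur, so it is a measurable function of the draw. By composition, $A$ is $\epsilon$-private in both cases.

Fix $c,i,T$ and put $r=err_{M_i}(c,T)$. Let $\mathcal B=\{y:\|y-c\|_{[T]}\le2r\}$, and let $\pi(s)=\Pr[\sigma_i(s)\in\mathcal B\mid s]$. By Markov's inequality, $M_i(c)$ lies in $\mathcal B$ with probability at least $1/2$. Data processing gives

$$\mathrm{KL}(M_i(c)\|\sigma_i(s))\ge\tfrac12\ln\frac1{\pi(s)}-\ln2.$$

By Lemma 6.2, $\mathbb E\ln(1/\pi(s))\le68\eta r+2\ln2$.

Let $k$ be the first index with $e_k(s)\in\mathcal B$. Given $s$, it is geometric with mean at most $1/(w_i\pi(s))$. By Jensen's inequality,

$$\mathbb E\ln(k(k+1))\le\ln2+2\,\mathbb E\ln k\le2\ln(1/w_i)+136\,\eta r+5\ln2.$$

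Condition on $s$ and the references, and apply Theorem 5.1 to this $k$. Averaging gives

$$err_A(c,T)\le C\log(2T)\Big(138\,r+\frac{2\ln(1/w_i)+5\ln2}\eta\Big).$$

Since $\eta\ge\epsilon/5$, the theorem follows. □

## 7 RELATED WORK

The closest work is PeGaSus [6], from which we take the problem and the idea of ending a stable group with a sparse vector test. Dwork et al. [9] used that test earlier to partition sparse streams for continual counting. Later systems smooth or post-process private streams in other ways [11, 22], or allow delayed release [16]. We know of no bound in these works against the best partition in hindsight. Restarted averages are also used without privacy, for instance by Baby and Wang [3] for forecasting.

Li et al. [15] introduced DAWA, an offline algorithm that seeks a partition minimizing total deviation plus a cost of order $1/\epsilon$ per group. Their guarantee for the selected partition has an additive term of order $T\log T/\epsilon$ on $T$ counts. Theorem 3.3 with $p=1$ attains the same objective online, up to a constant factor and a factor $\ln(e|G|)$ in the cost per group. Lemma 4.1 shows that this logarithm is necessary.

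For binary streams and $N$ fixed references, one can apply private prediction from experts. When some expert is perfect, Asi et al. [2] obtain error $O((\log^2N+\log N\log T)/\epsilon)$ under pure privacy. Li and Ye [14] give small-loss regret bounds that retain this term. Asi et al. [1] obtain regret $\widetilde O(\sqrt T+1/\epsilon)$, hiding powers of $\log N$ and $\log T$. For stream release, Theorem 5.1 removes the quadratic term. This matters because pattern families are typically exponentially large, and $\log^2N/\epsilon$ exceeds the Laplace error $T/\epsilon$ once $\log N>\sqrt T$. Our theorem does not subsume those results. They protect entire loss vectors and predict before seeing the current input, and [1, 14] have leading constant one on the best expert's loss.

Liu and Talwar [17] select among private algorithms without dividing the budget among all of them. Their method scores completed outputs before publishing one, which a real-time release cannot do.

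Several tools in Sections 5 and 6 are borrowed. The quantity (5) is a rate-distortion functional, and drawing random references is random coding; both go back to Shannon [21]. Mir [19] connected rate-distortion theory to the exponential mechanism. Charging loss to information gained follows Russo and Van Roy [20], and combining this with the minimax theorem follows Bubeck et al. [4]. Dyadic intervals are standard in continual counting [5, 8]. To our knowledge, the potential argument with randomly released merges and the self-fed simulation of Lemma 6.2 are new.

## 8 CONCLUSION

We replaced a conditional guarantee for one group by an end-to-end guarantee against every partition. For long groups, the deviation under which smoothing provably helps rises from order $\sqrt n/(\epsilon\log n)$ to order $n/\epsilon$. For bounded counts and absolute error, we also showed that one algorithm can compete with any countable family of private online algorithms. The costs are a constant factor in the budget, a logarithmic factor in the error, and an additive term for naming the competitor.

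Several questions remain. We do not know whether the factor $\log T$ in Theorems 5.1 and 6.1, or the extra budget in Theorem 6.1, is necessary. Those theorems rest on exponentially large linear programs, so efficient versions for natural pattern families would be valuable. We have also not optimized constants or run experiments, and on short groups the explicit bound of [6] may be the more useful one.

## REFERENCES

[1] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar. 2026. A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions. arXiv:2612.28113.

[2] H. Asi, V. Feldman, T. Koren, and K. Talwar. 2023. Near-Optimal Algorithms for Private Online Optimization in the Realizable Regime. In *ICML*. arXiv:2302.14154.

[3] D. Baby and Y.-X. Wang. 2019. Online Forecasting of Total-Variation-bounded Sequences. In *NeurIPS*.

[4] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. 2015. Bandit Convex Optimization: $\sqrt T$ Regret in One Dimension. In *COLT*.

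[5] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and Continual Release of Statistics. *ACM Trans. Inf. Syst. Secur.* 14, 3.

[6] Y. Chen, A. Machanavajjhala, M. Hay, and G. Miklau. 2017. PeGaSus: Data-Adaptive Differentially Private Stream Processing. In *CCS*.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating Noise to Sensitivity in Private Data Analysis. In *TCC*.

[8] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential Privacy Under Continual Observation. In *STOC*.

[9] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. 2015. Pure Differential Privacy for Rectangle Queries via Private Partitions. In *ASIACRYPT*.

[10] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Found. Trends Theor. Comput. Sci.* 9, 3–4.

[11] F. Fioretto and P. Van Hentenryck. 2018. OptStream: Releasing Time Series Privately. arXiv:1808.01949.

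[12] A. Ghosh, T. Roughgarden, and M. Sundararajan. 2009. Universally Utility-Maximizing Privacy Mechanisms. In *STOC*.

[13] M. Hardt and K. Talwar. 2010. On the Geometry of Differential Privacy. In *STOC*.

[14] B. Li and P. Ye. 2026. Private Online Prediction from Experts with Small Losses. arXiv:2610.29575.

[15] C. Li, M. Hay, G. Miklau, and Y. Wang. 2014. A Data- and Workload-Aware Algorithm for Range Queries Under Differential Privacy. *PVLDB* 7, 5.

[16] X. Li, Z. Qin, K. Ren, C. Gong, S. Feng, Y. Hong, and T. Wang. 2025. Delay-allowed Differentially Private Data Stream Release. In *NDSS*.

[17] J. Liu and K. Talwar. 2019. Private Selection from Private Candidates. In *STOC*.

[18] F. McSherry and K. Talwar. 2007. Mechanism Design via Differential Privacy. In *FOCS*.

[19] D. J. Mir. 2012. Information-Theoretic Foundations of Differential Privacy. In *Foundations and Practice of Security*.

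[20] D. Russo and B. Van Roy. 2016. An Information-Theoretic Analysis of Thompson Sampling. *JMLR* 17.

[21] C. E. Shannon. 1959. Coding Theorems for a Discrete Source with a Fidelity Criterion. *IRE National Convention Record* 7.

[22] T. Wang et al. 2021. Continuous Release of Data Streams under both Centralized and Local Differential Privacy. In *CCS*. arXiv:2005.11753.
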